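\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\cqfd{$\sqcup\!\!\!\!\sqcap$}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\centerline{\bf BIAS REDUCTION WITH UNKNOWN EXPONENTS:}
\centerline{\bf THE EXACT MINIMAX RISK FOR THE WEIBULL TAIL-COEFFICIENT}

\vskip4ex
\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract.} {\it We determine how much bias can be removed from estimators of the Weibull tail-coefficient when the bias function is an arbitrary mixture of powers, with unknown exponents not larger than some $\rho<0$. The minimax risk is found up to a factor $1+o(1)$, and it is attained by an explicit linear combination of log-spacings. On a fixed class it equals $\exp\{-(2+o(1))\sqrt{|\rho|\log n\log\log n/\pi}\}$, and thus decreases faster than every power of $\log n$. If the model is only assumed in the range of the $k_n$ largest observations, the usual logarithmic rate can be improved if and only if $\log k_n/\sqrt{\log n}\to\infty$. We also obtain the exact cost of the canonical choice $\rho=-1$, an adaptive choice of $\rho$, and an asymptotic normality result which covers Gaussian and gamma distributions.}

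\vskip6ex

\section{Introduction}\label{sec1}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered values of $n$ independent observations from a distribution function $F$ with a Weibull-type tail:
\begin{equation}\label{model}
1-F=\exp(-H),\qquad H^{-1}(x)=x^\theta\ell(x).
\end{equation}
Here $H^{-1}$ is the generalized inverse of $H$, $\ell$ is slowly varying, and $\theta>0$ is the Weibull tail-coefficient. The accuracy of the estimators of $\theta$ is governed by the bias function $b(x)=x\ell'(x)/\ell(x)$, whose modulus is usually assumed to be regularly varying with index $\rho<0$. A sample only explores the range $x\lesssim\log n$, and the error of Hill-type estimators \cite{Gir} is at best of order $b(\log n)$.

To reduce this bias, Diebolt, Gardes, Girard and Guillou \cite{DGGG} introduced the regression model
\begin{equation}\label{reg}
Z_j:=j\log(n/j)\log\frac{X_{n-j+1,n}}{X_{n-j,n}}\approx\Big(\theta+b(x_n)\Big(\frac{\log(n/j)}{x_n}\Big)^{\rho}\Big)f_j,\qquad 1\le j\le k_n,
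\end{equation}
where $x_n=\log(n/k_n)$ and the $f_j$ are independent standard exponential variables. They fit it by least squares with the canonical value $\rho=-1$, borrowed from \cite{FH}. The improvement is clear in their simulations, but they note that the rate of convergence is unchanged. This raises two questions. How much bias can be removed when the exponents in $b$ are unknown? And what is lost by using a canonical value?

We answer both questions in a model where the single power in (\ref{reg}) is replaced by an arbitrary mixture of powers. Fix an interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$, and let $\rho<0$, $M>0$ and $x_0\ge1$.

\medskip
{\bf Assumption $\mathcal H(\rho,M,x_0)$} {\it Model (\ref{model}) holds with $\theta\in\Theta$, the function $\ell$ is positive and continuously differentiable on $[x_0,\infty)$, and
$$
b(x)=\int_{(-\infty,\rho]}(x/x_0)^r\,\mu(dr),\qquad x\ge x_0,
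$$
for some signed measure $\mu$ with total variation $\|\mu\|\le Mx_0^\rho$.}
\medskip

The same symbol denotes the class of such distributions. In this class $|b(x)|\le Mx^\rho$ for $x\ge x_0$. The number of terms, their exponents, their signs and the gaps between them are unrestricted. Nothing is assumed below $x_0$, and the class grows with $x_0$. Every convergent Hall-type expansion of $\ell$ is covered, including the distributions $\mathcal D(\alpha,\beta)$ of \cite{DGGG} (see the appendix). Taking $x_0=x_n$ amounts to assuming the model only in the range of the $k_n$ largest observations, as in (\ref{reg}).

Our main result is that the minimax root mean squared error over $\mathcal H(\rho,M,x_n)$ is asymptotically equivalent to
$$
\frac{M\,(\log(n/k_n))^{\rho}}{\cosh\big(2\sqrt{|\rho|G_n}\big)},
$$
where $G_n$ is an explicit function of $n$ and $k_n$. The numerator is the largest possible value of $|b(x_n)|$, and the denominator is the best possible factor of bias reduction.

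To our knowledge, all the rates obtained so far for $\theta$ in the presence of an unknown power-type bias are logarithmic. This applies to linear combinations of order statistics \cite{GG}, kernel estimators \cite{GBW} and generalized means \cite{HCG}. Local lower bounds are given in \cite{BBW}, and Mercadier and Soulier \cite{MS} proved that such a slow rate is minimax over a nonparametric class of slowly varying functions. Our faster rates rely on the mixture structure. For Pareto-type tails, Zhou \cite{Zhou} recently used the M\"untz distance formula to bound the length of confidence sets from below in local models with finitely many power terms of unknown exponent.

Several ideas are borrowed from elsewhere. The duality between linear estimators and pairs of hypotheses comes from optimal recovery \cite{Don}. The construction of exponential sums from the reciprocal of a Blaschke product is due to Newman \cite{New}; see also \cite{BE}. Our nodes are quantiles of a Green equilibrium measure in an external field \cite{ST}, obtained by superposition in the manner of \cite{BR}. Ranks spread over powers of $n$ were used for quantile estimation by de Valk \cite{dV}.

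The minimax risk is given in Section~\ref{sec2}. Section~\ref{sec3} presents the estimator, its asymptotic normality and the adaptive choice of $\rho$. Gaussian, gamma and related distributions are treated in Section~\ref{sec4}, and extreme quantiles are discussed in Section~\ref{sec5}. Section~\ref{sec6} contains the proofs.

\section{Regression model with unknown exponents}\label{sec2}

Let $(k_n)$ be a sequence of real numbers such that
\begin{equation}\label{K}
k_n\le n/e\qquad\mbox{and}\qquad\liminf_{n\to\infty}\frac{\log k_n}{\sqrt{\log n}}>0 .
\end{equation}
We study
$$
R_n=\inf_{\theta_n^*}\ \sup_{F\in\mathcal H(\rho,M,x_n)}\big(\mathbb E(\theta_n^*-\theta)^2\big)^{1/2},
$$
where the infimum runs over all estimators based on the whole sample. A fixed class $\mathcal H(\rho,M,x_0)$ corresponds to $k_n=ne^{-x_0}$. Introduce
$$
\Lambda(u)=\sum_{p\ge1}\frac{u^p}{p!\,I_p},\qquad I_p=\frac2\pi\int_0^{\pi/2}\sin^p\phi\,d\phi .
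$$
This function is convex and increasing on $[0,\infty)$, and it solves the Abel equation
\begin{equation}\label{abel}
\frac2\pi\int_0^s\frac{\Lambda(u)}{\sqrt{s^2-u^2}}\,du=e^s-1 .
\end{equation}
Since $2/(\pi(p+1))\le I_p\le I_1=2/\pi$, we have, coefficient by coefficient,
\begin{equation}\label{Lam}
\frac\pi2(e^u-1)\le\Lambda(u)\le\frac\pi2\big((1+u)e^u-1\big).
\end{equation}
Moreover, $\Lambda^{-1}(v)\sim2v/\pi$ as $v\to0$ and $\Lambda^{-1}(v)\sim\log v$ as $v\to\infty$. Set
$$
G_n=\frac1\pi\int_0^{\log k_n}\Lambda^{-1}\Big(\frac{v}{\log(n/k_n)}\Big)\,dv .
$$

\begin{theorem}\label{th1}
Let $\rho<0$ and $M>0$, and suppose (\ref{K}) holds. Then, as $n\to\infty$,
$$
R_n\sim\frac{M\,x_n^{\rho}}{\cosh\big(2\sqrt{|\rho|G_n}\big)} .
$$
\end{theorem}

Both bounds use a system of nodes on the scale $s=\log(x/x_n)$. Put
$$
W=(\log\log n)^2,\qquad\eta=e^{-W},\qquad m(s)=n\exp(-x_ne^s),
$$
so that $m(s)$ is the expected number of observations beyond the level $s$. Let $d\in\{-2,0,1\}$. These three values serve respectively for the minimax estimator, the asymptotically normal estimator and the lower bound. Define $\lambda$, $L$ and $N$ by
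$$
\lambda=\frac12\log k_n+dW,\qquad x_n\Lambda(L)=2\lambda,\qquad
N(t)=\frac{x_n}{\pi^2}\int_t^L\operatorname{arccosh}(u/t)\,\Lambda'(u)\,du .
$$
The function $N$ decreases continuously from $\infty$ to $0$ on $(0,L]$. The nodes $L=s_0>s_1>s_2>\cdots$ are the solutions of $N(s_j)=j$. We retain $s_1,\dots,s_J$, where $J$ is the last index such that $s_J\ge(\log n)^{-6}$ if $d\le0$, and $s_J\ge n^{-3}$ if $d=1$. Finally, let
\begin{equation}\label{uj}
c=2\sum_{j=1}^Js_j,\qquad a=\frac{\sqrt c}{W},\qquad
u_j=\frac{2\sqrt{\pi c}\,s_j^{7/2}}{(s_j+a)^4}\prod_{1\le i\le J,\ i\ne j}\frac{s_j+s_i}{s_j-s_i}.
\end{equation}
Theorem~\ref{th1} rests on two lemmas. Together, they solve asymptotically a Chebyshev problem for the exponential sums built on these nodes.

\begin{lemma}\label{lem1}
Suppose (\ref{K}) holds, and let $V(r)=\sum_{j=1}^Ju_je^{-rs_j}$. Then
$$
\sup_{r\ge0}|V(r)|\le1+o(1)\qquad\mbox{and}\qquad V(-\tau)=(1+o(1))\cosh\big(2\sqrt{\tau G_n}\big),
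$$
uniformly for $\tau$ in any fixed interval $[0,\overline\tau]$.
\end{lemma}

\begin{lemma}\label{lem2}
Suppose (\ref{K}) holds, and let $\beta>0$. Then, uniformly over the real linear combinations $Q(r)$ of $e^{-rs_1},\dots,e^{-rs_J}$,
$$
|Q(-\beta)|\le(1+o(1))\cosh\big(2\sqrt{\beta G_n}\big)\sup_{r\ge0}|Q(r)| .
$$
\end{lemma}

\noindent The next statement follows from Theorem~\ref{th1}, the behavior of $\Lambda^{-1}$ at $0$ and $\infty$, and the fact that $R_n$ is nonincreasing in $k_n$.

\begin{corollary}\label{cor}
(i) On every fixed class $\mathcal H(\rho,M,x_0)$, and also for $k_n=n/\log n$,
$$
R_n=\exp\Big\{-(2+o(1))\sqrt{\frac{|\rho|}{\pi}\log n\,\log\log n}\Big\}.
$$
(ii) If $k_n=n^\gamma$ with $0<\gamma<1$, then $G_n=G(\gamma)\log n$, where $G(\gamma)=\pi^{-1}\int_0^\gamma\Lambda^{-1}(v/(1-\gamma))\,dv$, and
$$
R_n\sim2M\big((1-\gamma)\log n\big)^\rho\exp\big\{-2\sqrt{|\rho|G(\gamma)\log n}\big\}.
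$$
(iii) If $\log k_n/\sqrt{\log n}\to\gamma\in(0,\infty)$, then
$$
R_n\sim\frac{M(\log n)^\rho}{\cosh(2\gamma\sqrt{|\rho|}/\pi)} .
$$
(iv) For any sequence $1\le k_n\le n/e$, we have $R_n=o((\log n)^\rho)$ if and only if $\log k_n/\sqrt{\log n}\to\infty$. If $\log k_n=o(\sqrt{\log n})$, then $R_n\ge(1-o(1))M(\log n)^\rho$.
\end{corollary}

\noindent The usual theory takes $k_n$ bounded by a power of $\log n$. By (iv), if the model is only assumed over such a range, no method reduces the worst-case error, even by a constant factor.

\section{Bias-reduced estimates of $\theta$ and adaptive selection of $\rho$}\label{sec3}

To each node we attach the ranks $m_j=\lceil m(s_j)\rceil$ and $m_j'=\lceil m(s_j+\eta)\rceil$, and the local statistic
$$
T_j=\frac1\eta\log\frac{X_{n-m_j',n}}{X_{n-m_j,n}}=\sum_{i=m_j'+1}^{m_j}\frac{Z_i}{\eta\, i\log(n/i)} .
$$
Given a working value $-\tau\le0$ for $\rho$, consider
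\begin{equation}\label{est}
\sum_{j=1}^Jw_j(\tau)\,T_j,\qquad w_j(\tau)=\frac{u_je^{\tau s_j}}{\sum_{i=1}^Ju_ie^{\tau s_i}} .
\end{equation}
The weights only depend on $n$, $k_n$, $\tau$ and $d$. We denote by $\widehat\theta_n(\tau)$ the projection on $\Theta$ of (\ref{est}) computed with $d=-2$, and by $\widehat\theta_n^{\,\circ}(\tau)$ the statistic (\ref{est}) computed with $d=0$. Each is set to $\theta_-$ if $X_{n-m_J,n}\le0$.

\begin{theorem}\label{th2}
Suppose (\ref{K}) holds, and let $\tau>0$. Then
$$
\sup_{F\in\mathcal H(\rho,M,x_n)}\big(\mathbb E(\widehat\theta_n(\tau)-\theta)^2\big)^{1/2}\le(1+o(1))\,Mx_n^\rho\,
\frac{\cosh\big(2\sqrt{(\tau-|\rho|)_+G_n}\big)}{\cosh\big(2\sqrt{\tau G_n}\big)},
$$
with equality if $\tau\ge|\rho|$. In particular, $\widehat\theta_n(|\rho|)$ is asymptotically minimax for every $M$.
\end{theorem}

\noindent This gives the cost of the canonical choice $\tau=1$ in (\ref{est}). If $-1\le\rho<0$, the risk is of order
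$$
x_n^\rho\exp\big\{-2\big(1-\sqrt{1-|\rho|}\big)\sqrt{G_n}\big\},
$$
so that $\sqrt{|\rho|}$ is replaced by $1-\sqrt{1-|\rho|}$ in the exponent. With $k_n=n/\log n$, the single estimator $\widehat\theta_n(1)$ therefore converges faster than every power of $\log n$ on every fixed class $\mathcal H(\rho,M,x_0)$.

The worst-case error of $\widehat\theta_n$ is dominated by its bias. For $\widehat\theta_n^{\,\circ}$ the variance dominates, which yields confidence intervals.

\begin{theorem}\label{th3}
Suppose (\ref{K}) holds, $k_n/n\to0$ and $0<\tau\le|\rho|$. Then, uniformly over $F\in\mathcal H(\rho,M,x_n)$,
\begin{equation}\label{clt}
\frac{\widehat\theta_n^{\,\circ}(\tau)-\theta}{\theta\,\sigma_n}\stackrel{d}{\longrightarrow}\mathcal N(0,1),\qquad\mbox{where}\quad
\sigma_n^2=\sum_{j=1}^J\frac{w_j(\tau)^2}{m_j-m_j'} .
\end{equation}
Moreover, $\log\sigma_n=-2\sqrt{\tau G_n}+O((\log\log n)^2)$.
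\end{theorem}

The working value can be selected by Lepski's method \cite{Lep}. Fix $\overline\tau>0$ and a positive sequence $(M_n)$. Let $\Delta(\tau)=M_nx_n^{-\tau}/\cosh(2\sqrt{\tau G_n})$ and
$$
\widehat\tau=\max\big\{\tau\in[0,\overline\tau]:\ |\widehat\theta_n(\tau)-\widehat\theta_n(\tau')|\le2\Delta(\tau')\mbox{ for all }\tau'\in[0,\tau]\big\}.
$$
The set in braces is closed and contains $0$.

\begin{theorem}\label{th4}
Suppose (\ref{K}) holds. For every $\rho\in[-\overline\tau,0)$ and every $0<M<\liminf M_n$,
$$
\sup_{F\in\mathcal H(\rho,M,x_n)}\big(\mathbb E(\widehat\theta_n(\widehat\tau)-\theta)^2\big)^{1/2}\le(3+o(1))\frac{M_n}{M}\,R_n .
$$
\end{theorem}

\noindent Not knowing $\rho$ thus costs at most a constant factor when a bound on $M$ is available. Otherwise, it suffices to let $M_n$ tend to infinity arbitrarily slowly.

\section{Classical distributions}\label{sec4}

For Gaussian and gamma distributions, the expansion of $b$ involves logarithms, and in general it diverges. The same estimator nevertheless applies, because it only requires an approximate form of the model. Write $D_R=\{s\in\mathbb C:\Re s\ge0,\ |s|\le R\}$.

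\medskip
{\bf Assumption $(A_\rho)$} {\it Model (\ref{model}) holds and, for all large $x$, there is a function $g_x$, holomorphic near $D_{x/\log x}$ and real on the real axis, such that
$$
\Big|\log\frac{\ell(xe^s)}{\ell(x)}-\int_0^sg_x(t)\,dt\Big|\le e^{-x/2}\qquad\mbox{for }0\le s\le x/\log x,
$$
and $\sup\{|g_x(s)|e^{|\rho|\Re s}:s\in D_{x/\log x}\}\to0$ as $x\to\infty$.}
\medskip

We show in the appendix that $(A_{-1})$ holds for the gamma, generalized gamma, Weibull, logistic and Gumbel distributions, and for $\mathcal N(0,\sigma^2)$ and $|\mathcal N|(0,\sigma^2)$. A Gaussian distribution with nonzero mean satisfies $(A_{-1/2})$.

\begin{theorem}\label{th5}
Suppose $(A_\rho)$ holds, $k_n=n^\gamma$ with $0<\gamma<1/2$, and $0<\tau\le|\rho|$. Then (\ref{clt}) holds, with
$$
\sigma_n=\exp\big\{-2\sqrt{\tau G(\gamma)\log n}+O((\log\log n)^2)\big\}.
$$
\end{theorem}

\noindent For gamma and centered Gaussian samples, this should be compared with the bias $b(\log n)$, which is of order $\log\log n/\log n$ (see \cite[Table 1]{DGGG}).

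\section{Concluding remarks}\label{sec5}

Our results also determine how far one can extrapolate in a fixed class $\mathcal H(\rho,M,x_0)$. Let $p_n\le1/n$ and $l=\lceil\sqrt n\rceil$, and estimate the quantile $q_n=H^{-1}(\log(1/p_n))$ by
$$
\widehat q_n=X_{n-l,n}\Big(\frac{\log(1/p_n)}{\log(n/l)}\Big)^{\widehat\theta_n(|\rho|)} .
$$
Since $|\log\ell(x)-\log\ell(\infty)|\le Mx^\rho/|\rho|$, we have, uniformly over the class,
$$
\log(\widehat q_n/q_n)=O_{\mathbb P}\big(R_n\log\log(1/p_n)\big)+o_{\mathbb P}(1).
$$
The relative error thus tends to zero when $R_n\log\log(1/p_n)\to0$. If this product tends to infinity, no estimator has this property uniformly. Indeed, the log-quantiles of the two indistinguishable distributions of Section~\ref{seclow} differ by $(2+o(1))R_n\log\log(1/p_n)+O(1)$.

These results are asymptotic. The auxiliary sequences $\eta$ and $a$ were chosen to simplify the proofs, and we make no claim about moderate sample sizes. The weights are large and alternate in sign, so the estimator should not be used under a second-order condition alone. Under $(A_\rho)$ we prove no lower bound, and the data-driven choice of $k_n$ is not addressed.

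\section{Proofs of our results}\label{sec6}

We write $k=k_n$, $x=x_n$ and $\beta=|\rho|$, and we take $n$ large. The letter $C$ denotes a positive constant and $\Pi$ a quantity of the form $(\log n)^C$. Both may change from one occurrence to the next. They do not depend on $j$, on $\tau\in[0,\overline\tau]$ or on $F\in\mathcal H(\rho,M,x)$. By (\ref{K}),
$$
\Pi\eta^\varepsilon\to0\qquad\mbox{and}\qquad\eta k^\varepsilon\to\infty\qquad\mbox{for every }\varepsilon>0 .
$$

\subsection{Preliminary lemmas}

Let $\omega=-dN$, that is,
$$
\omega(dt)=\frac{x}{\pi^2}\Big(\int_t^L\frac{u\Lambda'(u)}{\sqrt{u^2-t^2}}\,du\Big)\frac{dt}t,\qquad0<t\le L .
$$
Each cell $\mathcal C_j=(s_j,s_{j-1}]$, $j\ge1$, has $\omega$-mass one. For $s,t>0$, put
$$
\psi(s,t)=\log\Big|\frac{s+t}{s-t}\Big|,\qquad U(s)=\int\psi(s,t)\,\omega(dt).
$$

\begin{lemma}\label{lem3}
(i) $xe^L\le\log n$, $xe^L\to\infty$ and $m(L)\ge k^{1/3}$.

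\noindent(ii) $e^{U(s)}\ge\eta^{-d}\sqrt{m(s)}$ for all $s>0$, with equality if $s\le L$.

\noindent(iii) $\omega(dt)\le(\log n)^2dt/t$. Hence $J\le\Pi$ and $s_{j-1}-s_j\ge s_j/(\log n)^2$.

\noindent(iv) $1/C\le c\le\Pi$, $L\ge1/\Pi$ and $\sqrt c-\sqrt{G_n}\to0$. For every fixed $p$, we have $W^pL/\sqrt c\to0$ and $W^pL^2c^{-1/4}\to0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3}.} (i) By (\ref{Lam}), $x(e^L-1)\le4\lambda/\pi\sim(2/\pi)\log k$. Since $2/\pi<2/3$, this gives the first and third claims, and also $L\le\log\log n$. The other inequality in (\ref{Lam}) gives $xe^L\ge4\lambda/(\pi(1+L))\to\infty$.

(ii) For $y>0$,
$$
\int_0^{\pi/2}\log\Big|\frac{1+y\sin\phi}{1-y\sin\phi}\Big|\frac{d\phi}{\sin\phi}=\pi\arcsin(y\wedge1).
$$
To see this, remove the modulus and take $y$ in the upper half-plane. The derivative in $y$ is then $\pi/\sqrt{1-y^2}$, so the integral equals $\pi\arcsin y$. It remains to take real parts of the boundary values. By Fubini's theorem and the substitution $t=u\sin\phi$,
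$$
U(s)=\frac x\pi\int_0^L\arcsin\Big(\frac us\wedge1\Big)\Lambda'(u)\,du=\lambda-\frac x\pi\int_0^{s\wedge L}\arccos(u/s)\Lambda'(u)\,du .
$$
An integration by parts and (\ref{abel}) show that $U(s)\ge\lambda-x(e^s-1)/2$, with equality for $s\le L$. This is (ii).

(iii) By (\ref{Lam}) and (i), the density of $\omega$ with respect to $dt/t$ is at most $xL\Lambda'(L)/\pi^2\le L(2+L)xe^L\le(\log n)^2$.

(iv) We have
$$
G^*:=2\int t\,\omega(dt)=\frac x\pi\int_0^Lu\Lambda'(u)\,du=\frac1\pi\int_0^{2\lambda}\Lambda^{-1}(v/x)\,dv .
$$
The concavity of $\Lambda^{-1}$ gives $\lambda L/\pi\le G^*\le2\lambda L/\pi$ and $G^*-G_n=O(WL)=o(G^*)$. Condition (\ref{K}) and $x\le\log n$ imply $G_n\ge1/C$, and therefore $L\ge1/(C\log n)$. Comparing $t$ with the endpoints of its cell, we get
$$
G^*-2L\le2\sum_{j\ge1}s_j\le G^*,\qquad\sum_{j>J}s_j\le s_{J+1}+\int_0^{s_{J+1}}t\,\omega(dt)=O(L).
$$
Hence $c=G_n+O(WL)$, and $c$ is of exact order $\lambda L$. The claims follow from $L\le\log\log n$ and $\lambda\ge\sqrt{\log n}/C$. \hfill\cqfd

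\medskip
Next, introduce
$$
B(s)=\prod_{j=1}^J\frac{s-s_j}{s+s_j},\qquad K(s)=\Big(\frac s{s+a}\Big)^4,\qquad\Phi(s)=\sqrt{\pi c}\,s^{-3/2}K(s),
$$
with the principal branch of the power. Then $u_j=\Phi(s_j)/B'(s_j)$, and $|\Phi|\le\sqrt{\pi c}\,a^{-3/2}\le\Pi$ in the right half-plane. If $R>L$ and $g$ is continuous on $D_R$ and holomorphic inside, the residue theorem gives
\begin{equation}\label{res}
\sum_{j=1}^Ju_jg(s_j)=\frac1{2\pi i}\oint_{\partial D_R}\frac{g(s)\Phi(s)}{B(s)}\,ds .
\end{equation}

\begin{lemma}\label{lem4}
(i) $|B|=1$ on the imaginary axis, and $|1/B(s)|\le e^{c/(|s|-L)}$ for $|s|>L$. If $|s|\ge2L$, or if $s\ne0$ is imaginary, then
$$
1/B(s)=\exp\big(c/s+\epsilon(s)\big)\qquad\mbox{with}\quad|\epsilon(s)|\le cL^2/|s|^3 .
$$
(ii) If $d\le0$, then $|u_j|\le\Pi\eta^{-d}\sqrt{m(s_j)}$ for all $j$, and $|u_1|\ge\Pi^{-1}\eta^{-d}\sqrt{m(s_1)}$.

\noindent(iii) If $d=1$, then $|B(s)|\le\Pi\eta/\sqrt{m(s)}$ for all real $s\ge n^{-2}$.
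\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem4}.} For (i), write $1/B(s)=\exp(2\sum_j\operatorname{artanh}(s_j/s))$. Use the power series of $\operatorname{artanh}$ when $|s|>L$, and $|t-\arctan t|\le|t|^3/3$ on the imaginary axis.

The function $t\mapsto\psi(s,t)$ increases on $(0,s)$ and decreases on $(s,\infty)$. For $i\ne j$, bound $\psi(s_j,s_i)$ by the integral of $\psi(s_j,\cdot)$ over the cell adjacent to $s_i$ on the side of $s_j$. These cells are distinct, so
$$
-\log|2s_jB'(s_j)|=\sum_{i\ne j}\psi(s_j,s_i)\le U(s_j).
$$
With Lemma~\ref{lem3}(ii), this proves the upper bound in (ii).

For the remaining bounds, note that $\psi(s,se^v)\le\log(1+2/|v|)$. Splitting at $|v|=(\log n)^{-2}$ and using Lemma~\ref{lem3}(iii), we obtain, for every cell and every $s>0$,
\begin{equation}\label{cell}
\int_{\mathcal C_i}\psi(s,t)\,\omega(dt)\le C\log\log n .
\end{equation}
Since $\psi(s,t)\le4t/s$ for $t\le s/2$, we also have
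\begin{equation}\label{small}
\int_0^{s_{J+1}}\psi(s,t)\,\omega(dt)\le4\qquad\mbox{if }s\ge s_{J+1}(\log n)^2 .
\end{equation}
Now $\psi(s,s_i)$ is at least the integral of $\psi(s,\cdot)$ over the cell adjacent to $s_i$ on the side opposite to $s$. As $i$ runs from $1$ to $J$, we obtain all the cells $\mathcal C_1,\dots,\mathcal C_{J+1}$ but one. When $d=1$ and $s\ge n^{-2}$, (\ref{cell}) and (\ref{small}) therefore yield $-\log|B(s)|\ge U(s)-C\log\log n$. This is (iii).

When $d\le0$, we have $J\le(\log n)^3$, so that $s_1\ge c/(2J)\ge(\log n)^{-4}$. The same argument at $s=s_1$, with $\mathcal C_1$ and $\mathcal C_2$ left out, gives $\sum_{i\ne1}\psi(s_1,s_i)\ge U(s_1)-C\log\log n$. As $s_1\Phi(s_1)\ge1/\Pi$, the lower bound in (ii) follows. \hfill\cqfd

\medskip
By R\'enyi's representation, we may assume that $X_{n-m,n}=H^{-1}(E_{n-m,n})$, where $E_{n-m,n}=\sum_{i=m+1}^nf_i/i$ and the $f_i$ are independent standard exponential variables. Let $d\le0$, $t_j=xe^{s_j}$ and
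$$
\xi_j=\frac1{\eta t_j}\sum_{i=m_j'+1}^{m_j}\frac{f_i-1}i .
$$
Lemma~\ref{lem3} shows that $1\le t_j\le\log n$ and $s_j+\eta<s_{j-1}$. The sums defining the $\xi_j$ thus run over disjoint blocks. Uniformly in $j$,
\begin{equation}\label{blocks}
m_j'\sim m_j\ge k^{1/3},\qquad m_j-m_j'\sim\eta t_jm_j\to\infty,\qquad\operatorname{Var}\xi_j\sim\frac1{m_j-m_j'} .
\end{equation}

\begin{lemma}\label{lem5}
Let $d\le0$. Suppose that $g$ is continuous on $D_{L+1}$, holomorphic inside, real on the real axis and bounded by $C$, and that
$$
\Big|\log\frac{\ell(xe^s)}{\ell(x)}-\int_0^sg(t)\,dt\Big|\le\frac{\eta}{\sqrt k},\qquad0\le s\le L .
$$
Put $\overline g(s)=\eta^{-1}\int_0^\eta g(s+t)\,dt$. On an event $\Omega_n$ of probability at least $1-1/n$, we have, for all $j\le J$,
$$
\big|T_j-(\theta+\overline g(s_j))(1+\xi_j)\big|\le\frac\Pi{\sqrt{m_j}},\qquad|\xi_j|\le\frac{\Pi}{\eta\sqrt{m_j}} .
$$
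\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem5}.} We have $\mathbb EE_{n-m,n}=\log(n/m)+O(1/m)$. By Bernstein's inequality,
$$
\mathbb P\big(|E_{n-m,n}-\mathbb EE_{n-m,n}|>y\big)\le2\exp\big(-m\min(y,y^2)/C\big).
$$
Apply this with $y=\log n/\sqrt m$ to the $2J$ ranks $m_j$ and $m_j'$, and let $\Omega_n$ be the event that none of these deviations occurs. Write $E_j=E_{n-m_j,n}$, $E_j'=E_{n-m_j',n}$ and $\varepsilon_j=\log n/\sqrt{m_j}=o(\eta)$. On $\Omega_n$,
$$
E_j=t_j+O(\varepsilon_j),\qquad E_j'=t_je^\eta+O(\varepsilon_j),\qquad\eta\xi_j=O(\varepsilon_j).
$$
Moreover, $E_j'-E_j=t_j(e^\eta-1+\eta\xi_j)+O(1/m_j)$, so that $E_j'/E_j=e^\eta+\eta\xi_j+O(\eta\varepsilon_j)$. The points $\hat s_j=\log(E_j/x)$ and $\hat s_j'=\log(E_j'/x)$ therefore satisfy
$$
\hat s_j=s_j+O(\varepsilon_j),\qquad\hat s_j'=s_j+\eta+O(\varepsilon_j),\qquad\hat s_j'-\hat s_j=\eta\big(1+\xi_j+O(\varepsilon_j)\big).
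$$
They lie in $[s_J/2,L]$, where $|g'|\le\Pi$ by Cauchy's estimate. Hence the average of $g$ over $[\hat s_j,\hat s_j']$ is $\overline g(s_j)+O(\Pi\varepsilon_j)$. The result follows from
$$
T_j=\frac1\eta\int_{\hat s_j}^{\hat s_j'}(\theta+g(t))\,dt+O(k^{-1/2}).
$$
\hfill\cqfd

\subsection{Proof of Lemma \ref{lem1}}

By Lemma~\ref{lem3}(iv), we may replace $G_n$ by $c$. We compare $V$, given by (\ref{res}) with $g(s)=e^{-rs}$, to
$$
v(r)=\frac1{2\pi i}\oint_{\partial D_R}e^{-rs+c/s}\,\Phi(s)\,ds,
$$
which does not depend on $R$. By Lemma~\ref{lem4}(i), for real $r$ the vertical part of the contour contributes to $|V(r)-v(r)|$ at most
$$
Cc^{3/2}L^2\int_0^\infty\frac{y^{-1/2}}{(y^2+a^2)^2}\,dy\le CL^2c^{-1/4}W^{7/2}=o(1).
$$
If $r\ge0$, the contribution of the arc vanishes as $R\to\infty$. If $r=-\tau<0$, take $R=\sqrt{c/\tau}\ge2L$. On the arc, $|e^{\tau s+c/s}|\le e^{2\sqrt{c\tau}}$ and $|\epsilon(s)|\le cL^2/R^3=o(1)$. Its contribution is at most
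$$
Cc^{3/2}L^2R^{-7/2}e^{2\sqrt{c\tau}}\le CL^2c^{-1/4}e^{2\sqrt{c\tau}}=o\big(\cosh(2\sqrt{c\tau})\big).
$$
It is thus enough to prove the lemma for $v$.

The integrand defining $v$ is bounded near $0$ in $\Re s\le0$. We may therefore deform $\partial D_R$ into the loop $\mathcal L$ which leaves $0$ along $\arg s=-3\pi/4$, follows $|s|=a/2$ counterclockwise, and returns along $\arg s=3\pi/4$. The substitution $s\mapsto1/s$ and Hankel's formula for $1/\Gamma$ give
$$
\frac{\sqrt{\pi c}}{2\pi i}\int_{\mathcal L}e^{-rs+c/s}s^{-3/2}ds=\sum_{p\ge0}\frac{\sqrt\pi\,(-cr)^p}{p!\,\Gamma(p+1/2)}=\cos(2\sqrt{cr})=:v_0(r).
$$
On $\mathcal L$ we have $K(s)=1+\int_0^\infty a\kappa(at)e^{-st}dt$, where $\kappa(t)$ is $e^{-t}$ times a fixed cubic polynomial. Consequently,
\begin{equation}\label{conv}
v(r)=v_0(r)+\int_0^\infty a\kappa(at)\,v_0(r+t)\,dt .
\end{equation}
The primitive
$$
\int_0^rv_0(t)\,dt=\sqrt{r/c}\,\sin(2\sqrt{cr})-\frac{\sin^2(\sqrt{cr})}c
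$$
is bounded in modulus by $2\sqrt{r/c}$ for $r\ge0$, and by $\sqrt{\tau/c}\cosh(2\sqrt{c\tau})$ for $-\tau\le r\le0$. Put $\alpha=a/c$, which tends to $0$. An integration by parts in (\ref{conv}) gives
$$
|v(-\tau)-\cosh(2\sqrt{c\tau})|\le\frac CW\cosh(2\sqrt{c\tau})+C\sqrt\alpha,
$$
which proves the second claim. It also gives $|v(r)|\le1+C\alpha\sqrt{cr}+C\sqrt\alpha$ for $r\ge0$.

For large $r$, we use instead $2\sqrt{c(r+t)}=2\sqrt{cr}+t\sqrt{c/r}+O(\sqrt c\,t^2r^{-3/2})$. Then (\ref{conv}) becomes
$$
v(r)=\Re\big\{e^{2i\sqrt{cr}}K(-i\sqrt{c/r})\big\}+O\big(\alpha^{-2}(cr)^{-3/2}\big),
$$
and $|K|\le1$ on the imaginary axis. Using the first estimate if $cr\le\alpha^{-3/2}$ and the second one otherwise, we conclude that $\sup_{r\ge0}|v(r)|\le1+C\alpha^{1/4}$. \hfill\cqfd

\subsection{Proof of Lemma \ref{lem2}}

Assume $|Q|\le1$ on $[0,\infty)$. Let $\varepsilon=L/J\ge1/\Pi$, and write
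$$
Q_1(r)=e^{-\varepsilon r}Q(r)=\sum_{j=1}^Jq_je^{-r(s_j+\varepsilon)} .
$$
The shifted nodes $s_j+\varepsilon$ do not exceed $2L$, and twice their sum is $c_1=c+2L$. Let $B_1$ be their Blaschke product, and let $\widetilde Q(s)=\sum_jq_j/(s-s_j-\varepsilon)$. On the imaginary axis, $\widetilde Q(s)=-\int_0^\infty e^{sr}Q_1(r)\,dr$ is bounded by $1/\varepsilon$. By the maximum principle, $|B_1\widetilde Q|\le1/\varepsilon$ in the right half-plane.

Let $w=We^{i\alpha}$ and $R=\sqrt{c_1}/W\ge4L$. We have
$$
Q_1(w^2)=\frac1{2\pi i}\oint_{\partial D_R}e^{-w^2s}\,\widetilde Q(s)\,ds .
$$
On the vertical part, $\Re(-w^2s)\le RW^2|\sin2\alpha|\le2\sqrt{c_1}|\Im w|$. On the arc $s=Re^{i\phi}$, Lemma~\ref{lem4}(i) applied to $B_1$ gives $1/B_1(s)=\exp(c_1/s+o(1))$, because $c_1L^2/R^3=L^2W^3/\sqrt{c_1}\to0$. Furthermore,
$$
\Re(-w^2s+c_1/s)=\sqrt{c_1}\,W\big(\cos\phi-\cos(\phi+2\alpha)\big)\le2\sqrt{c_1}|\Im w| .
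$$
Hence $|Q_1(w^2)|\le\Pi\exp(2\sqrt{c_1}|\Im w|)$ for $|w|=W$, while $|Q_1(w^2)|\le1$ for real $w$.

In the upper half-disc of radius $W$, the harmonic measure of the arc at $w$ is $\frac2\pi\arg\frac{W+w}{W-w}$. It is at most $C\Im w/W$ for $|w|\le W/2$. By subharmonicity and symmetry,
$$
|Q_1(w^2)|\le e^{\varsigma|\Im w|}\quad\mbox{for }|w|\le W/2,\qquad\varsigma=2\sqrt{c_1}+\frac{C\log\log n}W=2\sqrt{G_n}+o(1).
$$
We conclude with a local form of a classical inequality of Duffin and Schaeffer (see \cite{Boas}). Choose $W'\in[W/4,W/2]$ such that $\varsigma W'/\pi-1/2$ is an integer. On $|w|=W'$ we have $|\sin\varsigma w|\ge e^{\varsigma|\Im w|}/C$. Integrating $Q_1(w^2)/((w^2+\beta)\sin\varsigma w)$ over this circle yields
$$
\frac{|Q_1(-\beta)|}{\sqrt\beta\sinh(\varsigma\sqrt\beta)}\le\sum_{p\in\mathbb Z}\frac{\varsigma}{p^2\pi^2+\varsigma^2\beta}+\frac CW=\frac{\coth(\varsigma\sqrt\beta)}{\sqrt\beta}+\frac CW .
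$$
Since $|Q(-\beta)|\le|Q_1(-\beta)|$, the lemma follows. \hfill\cqfd

\subsection{Proof of Theorem \ref{th1}}\label{seclow}

The upper bound is the inequality of Theorem~\ref{th2} for $\tau=\beta$, proved in Section~\ref{secup}. For the lower bound, take $d=1$.

\medskip\noindent{\it A small perturbation.} Apply the Hahn--Banach and Riesz theorems in $C_0[0,\infty)$ to the functional $Q\mapsto Q(-\beta)$. By Lemma~\ref{lem2}, there are numbers $A_n\sim\cosh(2\sqrt{\beta G_n})$ and signed measures $\nu$ on $[0,\infty)$, with $\|\nu\|\le A_n$, such that
$$
\varphi(s)=e^{\beta s}-\widehat\nu(s),\qquad\widehat\nu(s)=\int e^{-rs}\nu(dr),
$$
vanishes at $s_1,\dots,s_J$. Let $s^*=2\log\log n\ge L$ and $n^{-2}\le s\le s^*$. Cauchy's formula gives
$$
\frac{\varphi(s)}{B(s)}=\frac1{2\pi i}\oint_{\partial D_R}\frac{e^{\beta z}\,dz}{B(z)(z-s)}-\frac1{2\pi i}\oint_{\partial D_{R'}}\frac{\widehat\nu(z)\,dz}{B(z)(z-s)},
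$$
where each integral is independent of its radius as long as the latter exceeds $s^*$. Take $R=s^*+1+\sqrt{c/\beta}$ and $R'=s^*+1+c$. On both contours, $\oint|dz|/|z-s|\le\Pi$. By Lemma~\ref{lem4}(i), the first term is bounded by $\Pi e^{2\sqrt{\beta c}}$ and the second by $\Pi\|\nu\|$. Thus $|\varphi(s)|\le\Pi A_n|B(s)|$.

Set $\delta=Mx^\rho/A_n$. Then $\delta\to0$, since $G_n\to\infty$ along any subsequence on which $x$ is bounded. For $s\ge0$, define
$$
h(s)=\delta e^{-\beta(s+n^{-2})}\varphi(s+n^{-2})=\delta+\int_{(-\infty,\rho]}e^{rs}\mu(dr).
$$
Here $\mu$ is a signed measure with $\|\mu\|\le\delta\|\nu\|\le Mx^\rho$. Lemma~\ref{lem4}(iii) implies
\begin{equation}\label{hsmall}
|h(s)|\le\frac{\Pi\eta}{\sqrt{m(s)}},\qquad0\le s\le s^*-1 .
\end{equation}
For $s\ge L$ we also have $|h(s)|\le\delta+M(xe^L)^\rho$. By Lemma~\ref{lem3}(i), $\sup_{s\ge0}|h(s)|\to0$.

\medskip\noindent{\it Two hypotheses.} Let $\theta_0$ be the midpoint of $\Theta$, and let $F_0$ be the Weibull distribution with $H_0^{-1}(t)=t^{\theta_0}$. Define $F_+$ and $F_-$ by
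$$
H_\pm^{-1}(xe^s)=\big(xe^{s+q(s)}\big)^{\theta_0},\qquad q(s)=\pm\frac1{\theta_0}\int_0^{s\vee0}h(t)\,dt,\qquad s\in\mathbb R .
$$
These functions are increasing, since $|q'|\le1/2$. The Weibull tail-coefficient of $F_\pm$ is $\theta_0\pm\delta$, and its bias function is $b(xe^s)=\pm\int e^{rs}\mu(dr)$ for $s\ge0$. Hence $F_\pm\in\mathcal H(\rho,M,x)$.

Let $E$ be standard exponential. The variable $Y=\log(E/x)$ has density $x\exp(s-xe^s)$. The Kullback--Leibler divergence of $F_\pm$ from $F_0$ is that of $Y+q(Y)$ from $Y$, namely
$$
\mathcal K=\mathbb E\big[-\log(1+q'(Y))-q(Y)+E(e^{q(Y)}-1)\big].
$$
An integration by parts gives $\mathbb E[q'(Y)+(1-E)q(Y)]=0$. Adding this identity, we obtain
$$
\mathcal K\le\mathbb E\big[q'(Y)^2+E\,q(Y)^2e^{|q(Y)|}\big].
$$
The integrand vanishes for $E<x$. By (\ref{hsmall}) and the monotonicity of $m$, it is at most $\Pi\eta^2e^E/n$ for $x\le E\le2\log n$. For $E>2\log n$ it is at most $CE^2$, since $|q(Y)|\le\frac12\log E$. Therefore
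$$
n\mathcal K\le\Pi\eta^2+\Pi/n\to0 .
$$
By Pinsker's inequality, the total variation distance between $F_+^{\otimes n}$ and $F_-^{\otimes n}$ tends to zero. Since $(t-\theta_0-\delta)^2+(t-\theta_0+\delta)^2\ge2\delta^2$ for all $t$, we conclude that $R_n^2\ge(1-o(1))\delta^2$. \hfill\cqfd

\subsection{Proof of Theorems \ref{th2} and \ref{th4}}\label{secup}

Take $d=-2$ and $F\in\mathcal H(\rho,M,x)$. Lemma~\ref{lem5} applies with $g(s)=\int e^{rs}\mu(dr)$, and
\begin{equation}\label{bias}
\sum_{j=1}^Ju_je^{\tau s_j}\overline g(s_j)=\int_{(-\infty,\rho]}V(|r|-\tau)\,\frac{1-e^{-|r|\eta}}{|r|\eta}\,\mu(dr).
\end{equation}
The fraction lies in $(0,1]$. On $\Omega_n$, Lemmas~\ref{lem4}(ii) and~\ref{lem5} give
$$
\sum_{j=1}^J|u_j|e^{\tau s_j}|T_j-\theta-\overline g(s_j)|\le\Pi\eta=o(x^\rho).
$$
The denominator of $w_j(\tau)$ is $V(-\tau)$, and the projection on $\Theta$ does not increase the error. By Lemma~\ref{lem1}, on $\Omega_n$ and uniformly in $\tau\in[0,\overline\tau]$,
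\begin{equation}\label{upper}
|\widehat\theta_n(\tau)-\theta|\le(1+o(1))\,Mx^\rho\,\frac{\cosh\big(2\sqrt{(\tau-\beta)_+G_n}\big)}{\cosh\big(2\sqrt{\tau G_n}\big)} .
\end{equation}
The complement of $\Omega_n$ contributes $O(n^{-1/2})$ to the root mean squared error. This is negligible, because $G_n=O(\log n\log\log n)$.

If $\tau\ge\beta$, take $\theta=\theta_0$ and $b(t)=Mt^\rho$ for $t\ge x$. Then (\ref{bias}) equals $(1+o(1))Mx^\rho V(\beta-\tau)$. The right-hand side of (\ref{upper}) tends to zero, so the projection is inactive on $\Omega_n$ and (\ref{upper}) is an equality. This proves Theorem~\ref{th2}.

For Theorem~\ref{th4}, note that $x^\rho\le x^{-\tau}$ when $\tau\le\beta$. By (\ref{upper}), on $\Omega_n$ we have $|\widehat\theta_n(\tau)-\theta|\le\Delta(\tau)$ for all $\tau\in[0,\beta]$. Since $\Delta$ is decreasing, it follows that $\widehat\tau\ge\beta$, and
$$
|\widehat\theta_n(\widehat\tau)-\theta|\le|\widehat\theta_n(\widehat\tau)-\widehat\theta_n(\beta)|+\Delta(\beta)\le3\Delta(\beta).
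$$
Theorem~\ref{th1} gives $\Delta(\beta)\sim M_nR_n/M$. \hfill\cqfd

\subsection{Proof of Theorems \ref{th3} and \ref{th5}}

Take $d=0$. For Theorem~\ref{th3}, consider an arbitrary sequence of distributions $F_n\in\mathcal H(\rho,M,x_n)$, with $g$ as in Section~\ref{secup}. For Theorem~\ref{th5}, take $g=g_x$. Lemma~\ref{lem5} then applies because $e^{-x/2}=n^{(\gamma-1)/2}\le\eta/\sqrt k$. In both cases $\max_j|\overline g(s_j)|\to0$, and
\begin{equation}\label{biasPi}
\Big|\sum_{j=1}^Ju_je^{\tau s_j}\overline g(s_j)\Big|\le\Pi .
\end{equation}
In the first case, (\ref{biasPi}) follows from (\ref{bias}) and Lemma~\ref{lem1}. In the second case, apply (\ref{res}) to the bounded function $e^{\tau s}\overline g(s)$, with $R=x/\log x-1$. Here $L=O(1)$ and $c=O(\log n)$, so that $|1/B|\le e^{c/(R-L)}\le\Pi$ on the contour.

Lemmas~\ref{lem4}(ii) and~\ref{lem5} now show that, on $\Omega_n$,
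$$
V(-\tau)\big(\widehat\theta_n^{\,\circ}(\tau)-\theta\big)=\sum_{j=1}^Ju_je^{\tau s_j}(\theta+\overline g(s_j))\,\xi_j+O(\Pi).
$$
By (\ref{blocks}), the variance of the sum is equivalent to $\theta^2\Sigma^2$, where $\Sigma=V(-\tau)\sigma_n$. The two bounds of Lemma~\ref{lem4}(ii) give
$$
\frac1{\Pi\eta}\le\Sigma^2\le\frac\Pi\eta .
$$
Hence the remainder is $o(\Sigma)$, and the expansion of $\log\sigma_n$ follows from Lemma~\ref{lem1}.

Finally, the sum is a linear combination of the independent and identically distributed variables $f_i-1$. Within each block, its coefficients are asymptotically equal. The share of any one term in the variance is therefore at most $(1+o(1))/\min_j(m_j-m_j')$, which tends to zero. Lindeberg's theorem gives (\ref{clt}). \hfill\cqfd

\section*{Appendix}

We check here the assumptions for the examples mentioned in the text.

\medskip\noindent{\bf Hall-type expansions.} Let $\ell(x)=C_0(1+\sum_ic_ix^{r_i})$ for large $x$, where $r_i\le\rho$ and the series converges absolutely at some point. For $x_0$ large enough, $\sum_i|c_i|x_0^{r_i}\le1/2$ and $\sum_i|c_ir_i|x_0^{r_i}<\infty$. Expanding the denominator of
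$$
b(x)=\frac{\sum_ic_ir_ix^{r_i}}{1+\sum_ic_ix^{r_i}}
$$
as a geometric series shows that $\mathcal H(\rho,M,x_0)$ holds for some $M$, provided $\theta\in\Theta$. This covers $\mathcal D(\alpha,\beta)$, for which $\ell(x)=1+x^{-\beta}$, and the shifted Weibull distributions.

\medskip\noindent{\bf Incomplete gamma tails.} Suppose that, for large $y$,
$$
1-F(y)=C_0\int_z^\infty t^{\alpha-1}e^{-t}dt,\qquad z=\Big(\frac{y-y_0}\sigma\Big)^{1/\theta}.
$$
This family contains the gamma, generalized gamma and Weibull distributions. For $\alpha=\theta=1/2$, it contains the Gaussian distributions and $|\mathcal N|(0,\sigma^2)$. We prove $(A_\rho)$ with $\rho=-1$ if $y_0=0$, and with $\rho=-\min(1,\theta)$ otherwise.

Let $p=\lfloor x/2\rfloor$, $a_0=1$, $a_i=(\alpha-1)\cdots(\alpha-i)$ and $S(z)=\sum_{i<p}a_iz^{-i}$. Repeated integration by parts shows that, for real $z\ge3x/4$, the above integral equals $z^{\alpha-1}e^{-z}(S(z)+\mathcal R(z))$, where
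$$
|\mathcal R(z)|\le|a_p|z^{-p}\le x^C\Big(\frac2{3e}\Big)^p=o(e^{-x/2}).
$$
For complex $z$ with $|z|\ge3x/4$, the modulus of each term of $S$ is at most $3/4$ times that of the preceding one. Thus $|S(z)-1|\le C/x$.

For $\Re s>-1/8$, $|s|<x/\log x+1$ and $|w|\le1/8$, we have $|xe^{s+w}|\ge3x/4$. On this set, define
$$
\Psi_s(w)=\log\Big(1+\frac{\log C_0+(\alpha-1)(\log x+s+w)+\log S(xe^{s+w})}{xe^s}\Big).
$$
Then $|\Psi_s(w)|\le Ce^{-\Re s}/\log x$. By Cauchy's estimate, for large $x$ the map $\Psi_s$ is a contraction of the disc $|w|\le1/16$, with constant at most $1/2$. Its fixed point $w(s)$ is the uniform limit of the iterates started at $0$. It is therefore holomorphic and real for real $s$, and $|w(s)|\le Ce^{-\Re s}/\log x$.

For real $s\in[0,x/\log x]$, write $xe^{s+w^*}$ for the value of $z$ corresponding to $y=H^{-1}(xe^s)$. Then $w^*\to0$ uniformly as $x\to\infty$, and $w^*=\Psi_s(w^*)+o(e^{-x/2})$. Hence $w^*-w(s)=o(e^{-x/2})$. It follows that $\log\ell(xe^s)=\log\sigma+\chi(s)+o(e^{-x/2})$, where
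$$
\chi(s)=\theta w(s)+\log\Big(1+\frac{y_0}{\sigma}\,x^{-\theta}e^{-\theta(s+w(s))}\Big).
$$
We have $|\chi(s)|=o(1)\,e^{\rho\Re s}$ uniformly. Cauchy's estimate on discs of radius $1/16$ shows that $g_x=\chi'$ satisfies $(A_\rho)$.

\medskip\noindent{\bf Logistic and Gumbel distributions.} Here $H^{-1}(x)=y_0+\sigma x+O(e^{-x})$. Assumption $(A_{-1})$ holds with $g_x$ equal to the derivative of $s\mapsto\log(1+y_0e^{-s}/(\sigma x))$.

\end{document}
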